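\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30truemm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{keywords}{\bf Keywords}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Vol}{\mathrm{Vol}}

\begin{document}

\title{Free Energy of Bayesian Convolutional Neural Network without Skip Connection: Polylogarithmic Dependence on Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a ReLU convolutional network without skip connection, Nagayasu and Watanabe bounded the coefficient of $\log n$ in the Bayesian free energy by half the number of true parameters plus a term linear in the number $m$ of redundant convolutional layers. We show that, on images of side $L$, this term can be replaced by $O(\log^2\min(m,L))$ when the redundant layers have a constant number of spare filters. Even with no spare filter, the coefficient is bounded uniformly in depth. We also prove a lower bound of order $\log\min(m,L)$ for bounded width, and a diverging lower bound for arbitrary width. Thus the cost of removing skip connections is unbounded but only polylogarithmic. The lower bounds also apply when each skip connection bypasses a single layer.
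\end{abstract}
\begin{keywords}
Singular learning theory; Convolutional Neural Network; Free Energy; Zero Padding
\end{keywords}

\section{Introduction}

Very deep Convolutional Neural Networks (CNNs) are usually built with skip connections \cite{He}. These were introduced to ease optimization, and one may ask whether they also have a statistical benefit. Bayesian learning isolates this question, because no optimizer is involved.

For an analytic realizable model, the average free energy of $n$ observations is $nS+\lambda\log n+o(\log n)$, where $S$ is the entropy and $\lambda$ is the real log canonical threshold \cite{W01,W09}. The value of $\lambda$ has been determined for deep linear networks \cite{Aoyagi24,LR} and studied for three-layer ReLU networks \cite{Aoyagi25}. For analytic losses, its local version is at least half the rank of the Hessian \cite{MI}. Deep ReLU networks are not analytic, but Nagayasu and Watanabe bounded their free energy directly. For fully connected networks with bounded inputs, they obtained the coefficient $d^*/2$, where $d^*$ is the number of parameters of the data generating network \cite{NWdnn}. In \cite{NWcnn}, the work closest to ours, they gave the same coefficient for CNNs with skip connection. Without skip connection they obtained
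\begin{align}\label{eq:old}
\frac12\bigl(d^*+(9H+1)H\,m\bigr).
\end{align}
Here $m$ is the number of redundant convolutional layers and $H$ is the number of filters in the last true convolutional layer. We know of no later improvement of \eqref{eq:old}, and of no lower bound showing that the coefficient must grow with $m$.

This paper gives both. Let $L$ be the side of the image. Under the same conditions on the architecture, $m$ in \eqref{eq:old} can be replaced by $\min(m,L+1)$. With a constant number of spare filters, the excess over $d^*/2$ is $O(\log^2\min(m,L))$. For bounded width and a nondegenerate true distribution, it is at least of order $\log\min(m,L)$.

Several tools come from earlier work. Switching off unused units and making redundant fully connected layers affine are the methods of \cite{NWdnn,NWcnn}. Factoring a long filter into short ones follows Zhou \cite{Zhou}. That zero padding reveals the position of a pixel was observed in \cite{Islam} and used for approximation in \cite{HK}. We use channels as registers as in \cite{KL}, and bit extraction as in \cite{BMM}. The Ramsey argument in the lower bound adapts those of Naor and Stockmeyer \cite{NS} and Alon and Feldheim \cite{AF}. The new ingredients are a way to carry a spatial sum exactly through many layers whose weights are not tuned, and a proof that some tuning is needed at every scale of depth.

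Section \ref{sec:cnn} defines the networks and Section \ref{sec:bayes} the Bayesian quantities. Section \ref{sec:main} states the theorems, and Section \ref{sec:ex} gives examples. Sections \ref{sec:disc} and \ref{sec:conc} contain the discussion and conclusion. The proofs are in Appendix \ref{app}.

\section{Convolutional Neural Network}\label{sec:cnn}

We use the architecture of \cite{NWcnn}, numbering the input layer $0$. Put
\[
\Lambda=\{1,\dots,L_1\}\times\{1,\dots,L_2\},\qquad L=\max(L_1,L_2),\qquad \Sigma=\{-1,0,1\}^2,
\]
and $\Lambda_j=\{p\in\Lambda: j<p_i\le L_i-j,\ i=1,2\}$. The input is an image $f^{(0)}=x:\Lambda\to\RR^{H_0}$. There are $D$ convolutional layers, and layer $j$ has $H_j$ filters, also called channels:
\begin{align}\label{eq:conv}
f^{(j)}(p)=\sigma\Bigl(\sum_{s\in\Sigma}w^{(j)}_s f^{(j-1)}(p-s)+b^{(j)}\Bigr),\qquad p\in\Lambda .
\end{align}
Here $w_s^{(j)}\in\RR^{H_j\times H_{j-1}}$, $b^{(j)}\in\RR^{H_j}$, and $\sigma$ is the ReLU. All arrays are extended by zero outside $\Lambda$.

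The global average $|\Lambda|^{-1}\sum_p f^{(D)}(p)$ enters a fully connected ReLU network. Its last layer is affine and returns the logits $\psi(x,\theta)$, where $\theta\in\RR^d$ collects all weights and biases. The model is
\[
P_\theta(y|x)=\mathrm{softmax}(\psi(x,\theta))_y .
\]

In a CNN with skip connection, the convolutional layers after the first are grouped into blocks of $K_s$ layers. The input of each block is added to the argument of $\sigma$ in its last layer.

\section{Free energy in Bayesian Learning}\label{sec:bayes}

\subsection{Bayesian Learning}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent, with $X_i\sim Q$ and $Y_i\sim P^*(\cdot|X_i)$. The input distribution $Q$ has bounded support. For a prior density $\varphi$, the free energy is
\[
F_n=-\log\int\prod_{i=1}^nP_\theta(Y_i|X_i)\,\varphi(\theta)\,d\theta .
\]
Write $S=-\EE\log P^*(Y_1|X_1)$. Let $K(\theta)$ be the Kullback--Leibler divergence from $P^*$ to $P_\theta$, averaged over $Q$. The generalization error $G_n$ is the same divergence from $P^*$ to the posterior predictive distribution.

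\subsection{Asymptotic property of Free energy and Generalization error}

Define
\[
\underline\lambda=\liminf_{n\to\infty}\frac{\EE[F_n]-nS}{\log n},\qquad
\overline\lambda=\limsup_{n\to\infty}\frac{\EE[F_n]-nS}{\log n}.
\]
The chain rule gives $\EE[F_n]-nS=\sum_{i=0}^{n-1}\EE[G_i]$. Hence every bound below is also a bound on the cumulative generalization error. If $n\EE[G_n]$ converges, its limit equals both $\underline\lambda$ and $\overline\lambda$.

\section{Main Theorem}\label{sec:main}

Let $P^*$ be given by a CNN, called the true network. It has $D^*\ge1$ convolutional layers of widths $H_j^*$, a total of $d^*$ parameters, and logits $\psi^*$. Put $m=D-D^*\ge0$ and $H=H^*_{D^*}$. For the upper bounds we assume the following.

\begin{itemize}
\item[(A1)] $H_j\ge H_j^*$ for $j\le D^*$, and $H_j\ge H$ for $D^*<j\le D$.
\item[(A2)] The fully connected part is obtained from the true one by widening hidden layers and inserting hidden layers before the output layer. The inserted layers are all at least as wide as the input of the true output layer, or all at least as wide as its output.
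\item[(A3)] $\varphi$ is bounded below by a positive constant on $[-B,B]^d$, for a sufficiently large $B$ independent of $n$.
\end{itemize}
Conditions (A1) and (A2) describe the overparametrized setting of \cite{NWcnn}. Condition (A3) holds for every continuous positive density, and for the uniform density on a large cube.

\begin{theorem}[No skip connection, no spare filter]\label{thm:1}
Under {\rm(A1)--(A3)}, a CNN without skip connection satisfies
\begin{align}\label{eq:upper}
\EE[F_n]\le nS+\lambda\log n+C,
\end{align}
where $C$ does not depend on $n$ and
\[
\lambda=\frac12\Bigl(d^*+(9H+1)H\min(m,L+1)\Bigr).
\]
\end{theorem}

\begin{theorem}[No skip connection, spare filters]\label{thm:2}
There are absolute constants $c_0,C_0$ with the following property. Assume {\rm(A1)--(A3)}, and $H_j\ge 2H+c_0$ for $D^*<j\le D$. Then a CNN without skip connection satisfies \eqref{eq:upper} with
\[
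\lambda=\frac{d^*}{2}+C_0H^2\log^2\bigl(2+\min(m,L)\bigr).
\]
If only $H_j\ge H+c_0$ for these $j$, the same holds with $H^3$ in place of $H^2$.
\end{theorem}

A lower bound must exclude cases such as a constant true function. We use two conditions.

\begin{itemize}
\item[(B1)] $\varphi$ is bounded and has bounded support.
\item[(B2)] There is an image $x^0$, with the same value at every pixel, such that $Q$ dominates a positive multiple of Lebesgue measure near $x^0$, and no ReLU of the true network has argument zero at $x^0$. Moreover, some difference of two true logits has a nonzero derivative at $x^0$ with respect to some channel of a pixel in $\Lambda_{2D^*}$.
\end{itemize}

\begin{theorem}[No skip connection, lower bound]\label{thm:3}
Assume {\rm(B1)}, {\rm(B2)} and $N:=\min(D,L_1/8,L_2/8)\ge D^*$. For an integer $R\ge1$ put
\[
J=\left\lfloor\frac{\log(N/D^*)}{R\log(40R)}\right\rfloor .
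\]
A CNN without skip connection whose widths satisfy $H_1,\dots,H_D\le R$ has
\[
\underline\lambda\ge \frac{J}{16R}.
\]
For arbitrary widths, $\underline\lambda\ge\min\{J/(16R),\,R/4\}$ for every $R\ge 1$.
\end{theorem}

Put $\ell=\log(N/D^*)$ and take $R$ of order $(\ell/\log\ell)^{1/3}$. For large $\ell$, the last assertion gives $\underline\lambda\ge c(\ell/\log\ell)^{1/3}$ with an absolute constant $c>0$, whatever the widths are.

\begin{corollary}[Skip connection]\label{cor:skip}
Suppose that the model and the true network have skip connections with blocks of length $K_s$.
\begin{enumerate}
\item[(a)] If $K_s\ge2$ and {\rm(A1)--(A3)} hold, then \eqref{eq:upper} holds with $\lambda=d^*/2$.
\item[(b)] If $K_s=1$, then Theorems \ref{thm:1}--\ref{thm:3} hold without change.
\end{enumerate}
\end{corollary}

Part (a) is due to \cite{NWcnn} and is included for comparison. Part (b) shows that the condition $K_s\geq 2$ is necessary.

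\section{Examples}\label{sec:ex}

The experiment of \cite{NWcnn} uses $4\times4$ images and a true network with $H=2$ and $d^*=26$. Table \ref{tab} evaluates the old and new upper bounds in that setting.

\begin{table}[h]
\centering
\caption{Upper bounds on the coefficient of $\log n$}\label{tab}
\begin{tabular}{lrrrrr}
\hline
Redundant layers $m$ & 0 & 2 & 5 & 10 & 100\\
\hline
Equation \eqref{eq:old} & 13 & 51 & 108 & 203 & 1913\\
Theorem \ref{thm:1} & 13 & 51 & 108 & 108 & 108\\
\hline
\end{tabular}
\end{table}

Next let $L_1=L_2=L$ and $H_0=1$, and let $Q$ be uniform on $[-1,1]^\Lambda$. Take the true logits to be $(\bar x,0)$, where $\bar x$ is the mean intensity. They are realized by the single filter $\sigma(x(p)+2)$ and one hidden fully connected unit. Thus $d^*=16$ for every $L$, and (B2) holds for $L\ge5$. Give all convolutional layers of the model one fixed width, at least $1+c_0$, and use the uniform prior on a large cube. Without skip connection, for large $\min(D,L)$,
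\begin{align}\label{eq:two}
c\log\min(D,L)\le\underline\lambda\le\overline\lambda\le C\log^2\min(D,L),
\end{align}
where $c,C>0$ do not depend on $D$ or $L$. With skip connections over two or more layers, $\overline\lambda\le8$.

\section{Discussion}\label{sec:disc}

\subsection{Difference with or without Skip Connection}

A comparison of two upper bounds cannot show that one architecture is better. Theorem \ref{thm:3} supplies the missing inequality, and \eqref{eq:two} shows that skip connections can reduce the coefficient by an arbitrarily large factor. This requires both the depth and the image to be large. At a fixed image size, the coefficient stays bounded as layers are added.

Theorem 4.2 of the arXiv version of \cite{NWcnn} states the bound $d^*/2$ without restricting $K_s$. By Corollary \ref{cor:skip}(b), the second example above contradicts that statement when $K_s=1$. A block of two or more layers has an inner layer that can be switched off on an open set of parameters. A block of one layer is only a reparametrized ordinary layer.

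\subsection{Comparison to Deep Neural Network}

A redundant fully connected layer costs nothing, because another layer can invert it \cite{NWdnn}. With circular padding the same would hold for the redundant convolutional layers. An affine convolution would then multiply the spatial sum by $\sum_sw_s$ and add a constant. The cost found here therefore comes from the image boundary, where zero padding loses part of the sum.

\subsection{Limitations}

We do not determine the exact order between $\log$ and $\log^2$ in \eqref{eq:two}, and the constants are not optimized. The results concern $n\to\infty$ for each fixed architecture. The cube in (A3) and the constant $C$ in \eqref{eq:upper} may be much larger than those needed for \eqref{eq:old}.

\section{Conclusion}\label{sec:conc}

For a ReLU CNN without skip connection, the coefficient of $\log n$ in the free energy is bounded uniformly in depth at each image size. For a nondegenerate true network and a model of fixed, sufficiently large width, it grows at least logarithmically and at most as a squared logarithm in the smaller of depth and image side. Skip connections remove this growth exactly when they bypass at least two layers.

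\begin{thebibliography}{99}
\bibitem{He} K.~He, X.~Zhang, S.~Ren, J.~Sun, Deep residual learning for image recognition, CVPR (2016) 770--778.
\bibitem{W01} S.~Watanabe, Algebraic analysis for nonidentifiable learning machines, Neural Computation 13 (2001) 899--933.
\bibitem{W09} S.~Watanabe, Algebraic Geometry and Statistical Learning Theory, Cambridge University Press, 2009.
\bibitem{Aoyagi24} M.~Aoyagi, Consideration on the learning efficiency of multiple-layered neural networks with linear units, Neural Networks 172 (2024) 106132.
\bibitem{LR} S.~Pepin Lehalleur, R.~Rim\'anyi, Geometry of fibers of the multiplication map of deep linear neural networks, arXiv:2411.19920.
\bibitem{Aoyagi25} M.~Aoyagi, Singular learning coefficients and efficiency in learning theory, arXiv:2501.12747.
\bibitem{MI} A.~Muta, M.~Imaizumi, Singularity-induced local complexity for high-dimensional learning models, arXiv:2611.02428.
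\bibitem{NWdnn} S.~Nagayasu, S.~Watanabe, Bayesian free energy of deep ReLU neural network in overparametrized cases, arXiv:2303.15739.
\bibitem{NWcnn} S.~Nagayasu, S.~Watanabe, Free energy of Bayesian convolutional neural network with skip connection, ACML 2023, PMLR 222, 927--942; arXiv:2307.01417.
\bibitem{Zhou} D.-X.~Zhou, Universality of deep convolutional neural networks, Applied and Computational Harmonic Analysis 48 (2020) 787--794.
\bibitem{Islam} M.~A.~Islam, S.~Jia, N.~D.~B.~Bruce, How much position information do convolutional neural networks encode?, ICLR (2020).
\bibitem{HK} G.~Hwang, M.~Kang, Universal approximation property of fully convolutional neural networks with zero padding, arXiv:2211.09983.
\bibitem{KL} P.~Kidger, T.~Lyons, Universal approximation with deep narrow networks, COLT (2020).
\bibitem{BMM} P.~L.~Bartlett, V.~Maiorov, R.~Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, Neural Computation 10 (1998) 2159--2173.
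\bibitem{NS} M.~Naor, L.~Stockmeyer, What can be computed locally?, SIAM Journal on Computing 24 (1995) 1259--1277.
\bibitem{AF} N.~Alon, O.~N.~Feldheim, A note on general sliding window processes, arXiv:1402.1975.
\end{thebibliography}

\appendix
\section{Proof of main theorem}\label{app}

The positive constants $c,C$ may depend on the networks, on $Q$ and on $\varphi$, but not on $n$, $\epsilon$ or $\theta$. For $e\in\ZZ^2$, $|e|$ is the maximum norm. A \emph{box} is a product of compact intervals of positive length.

\subsection{Inequalities}

\begin{lemma}[\cite{NWdnn}]\label{lem:up}
For every measurable set $W$ on which $\varphi>0$,
\[
\EE[F_n]\le nS-\log\int_We^{-nK(\theta)}\varphi(\theta)\,d\theta .
\]
\end{lemma}

The next two lemmas are standard estimates, which we prove for completeness. Number the classes so that the logit difference in (B2) is $\psi_1^*-\psi_2^*$. Put
\[
\Delta(\theta)=\bigl\|(\psi_1-\psi_2)(\cdot,\theta)-(\psi^*_1-\psi^*_2)\bigr\|_{L^2(Q)} .
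\]

\begin{lemma}\label{lem:low}
Assume {\rm(B1)}, and let $\Theta$ be a closed cube containing the support of $\varphi$. If $\Vol\{\theta\in\Theta:\Delta(\theta)\le\epsilon\}\le C\epsilon^\mu$ for all small $\epsilon$, then $\underline\lambda\ge\mu/2$.
\end{lemma}

\begin{proof}
Let $r_n(\theta)=\prod_iP_\theta(Y_i|X_i)/P^*(Y_i|X_i)$ and $Z=\int r_n\varphi\,d\theta$. By Jensen's inequality,
\[
\EE[F_n]-nS=-\EE\log Z\ge-2\log\EE\sqrt Z .
\]
Write $Z=Z_1+Z_2$ by splitting $\Theta$ into $\{\Delta\le\epsilon\}$ and $\{\Delta>\epsilon\}$. Since $\EE r_n=1$, we have $\EE\sqrt{Z_1}\le C\epsilon^{\mu/2}$.

All class probabilities are bounded away from zero on $\Theta\times\operatorname{supp}Q$. Hence the logit difference is a Lipschitz function of their square roots, and
\[
\EE\sqrt{r_n(\theta)}=\Bigl(1-\tfrac12\int\sum_y\bigl(\sqrt{P_\theta}-\sqrt{P^*}\bigr)^2dQ\Bigr)^n\le e^{-cn\Delta(\theta)^2}.
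\]
Choose a $1/n$-net of $\{\Delta>\epsilon\}$ consisting of at most $Cn^d$ points of that set. The function $\log r_n$ is $Cn$-Lipschitz, so $\sqrt{Z_2}\le C\sum_{\rm net}\sqrt{r_n}$. Therefore
\[
\EE\sqrt Z\le C\epsilon^{\mu/2}+Cn^de^{-cn\epsilon^2}.
\]
Take $\epsilon=n^{-1/2}\log n$.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $\Phi$ be a polynomial on a fixed cube, of degree at most $k$ in each variable, with some coefficient of modulus at least $c>0$. For $0<\kappa<1/k$,
\[
\Vol\{|\Phi|\le\eta\}\le C\eta^\kappa\qquad(\eta>0),
\]
where $C$ depends only on the cube, $k$, $\kappa$ and $c$.
\end{lemma}

\begin{proof}
In one variable, write $\Phi(t)=\prod_{i=1}^k(\alpha_it+\beta_i)$ over $\mathbb C$, allowing $\alpha_i=0$. Every coefficient has modulus at most $\prod_i(|\alpha_i|+|\beta_i|)$. Since $k\kappa<1$, on a bounded interval we have $\int|\alpha t+\beta|^{-k\kappa}dt\le C(|\alpha|+|\beta|)^{-k\kappa}$. H\"older's inequality now gives $\int|\Phi|^{-\kappa}dt\le C|a|^{-\kappa}$ for every coefficient $a$.

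In several variables, apply this to one variable after another, following the given coefficient. We get $\int|\Phi|^{-\kappa}\le C$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Notations of parameters}

Choose $\beta_0$ so that the last true feature map lies in $[0,\beta_0]^{\Lambda\times H}$ for all $x\in\operatorname{supp}Q$.

\medskip
\noindent{\bf Definition.} A \emph{carrier of cost $k$} is a stack of $m$ layers of the form \eqref{eq:conv}, with $H$ input channels, $H$ output channels, and widths at most $H_{D^*+1},\dots,H_D$. Each layer is either \emph{free} or \emph{tuned}, and the following hold.
\begin{enumerate}
\item The parameters $\omega$ of the free layers, if there are any, range over a box.
\item The tuned layers have $k$ parameters in total, and these are continuous functions of $\omega$.
\item For every $\omega$ and every input $f\in[0,\beta_0]^{\Lambda\times H}$, the output $v$ satisfies
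\begin{align}\label{eq:carrier}
\sum_pv(p)=\Gamma(\omega)\sum_pf(p)+c(\omega),
\end{align}
where the matrix $\Gamma$ and the vector $c$ are continuous in $\omega$, and $\Gamma$ is invertible.
\end{enumerate}

\begin{lemma}\label{lem:carrier}
Assume {\rm(A1)--(A3)}. If there is a carrier of cost $k$, then \eqref{eq:upper} holds with $\lambda=(d^*+k)/2$.
\end{lemma}

\begin{proof}
Embed in the model the true convolutional layers, then the carrier, and then the true fully connected layers.

In each inserted fully connected layer, let the biases range over $[1,2]$ and the weight matrix over $I+E$, where the entries of $E$ range over a small interval $[0,\alpha]$. On nonnegative vectors these layers are invertible affine maps. The first true fully connected layer can be adjusted to undo \eqref{eq:carrier}, and the output layer to undo the inserted layers.

In the second case of (A2), place the true output layer before the near-identity layers instead. If their composition is the affine map $A$, let that layer produce $A^{-1}(\psi^*+M\one)$. This vector is positive for small $\alpha$ and large $M$, and the softmax ignores $M\one$.

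Let all weights entering or leaving an unused unit range over $[-1,1]$, and its bias over $[-M'-1,-M']$. For large $M'$, induction over the layers shows that all unused units output zero.

We have obtained $K(\theta)=0$ on a bounded set in which $d-d^*-k$ coordinates range over a box and the other $d^*+k$ are continuous functions of them. Let $W$ be the set obtained by changing each of the latter coordinates by at most $n^{-1/2}$. By Fubini's theorem, $\Vol(W)\ge cn^{-(d^*+k)/2}$. The logits are Lipschitz in $\theta$ on bounded sets, uniformly on $\operatorname{supp}Q$, and the log-sum-exp function has bounded Hessian. Thus $K\le C/n$ on $W$. Apply Lemma \ref{lem:up} and (A3).
\end{proof}

\subsection{No Skip Connection Case without spare filters}

\begin{proof}[Proof of Theorem \ref{thm:1}]
A layer with $H$ input and output channels has $(9H+1)H$ parameters. If $m\le L+1$, use $m$ tuned identity layers. Suppose that $m>L+1$. We collect the spatial sum at the corners with $L+1$ tuned layers.

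Let $X$ be the adjacency matrix of the path on $\ell$ vertices. Its characteristic polynomial $\chi$ has $\ell$ distinct roots in $(-2,2)$, and $e_1,Xe_1,\dots,X^{\ell-1}e_1$ is a basis. Hence there is a polynomial $P$ of degree less than $\ell$ with
\[
(3I-X)P(X)e_1=\one .
\]
The matrix $(3I-X)P(X)$ is symmetric and commutes with reflection of the path. Its first and last rows are therefore $\one^\top$. For large $M$, the polynomial $P+M\chi$ has $\ell$ real roots, and its value at $X$ is $P(X)$. So $P(X)$ is a product of $\ell$ real matrices of the form $\alpha X+\beta I$.

Do this for $\ell=L_1$ and $\ell=L_2$, and pad both products to $L$ factors with identities. The tensor product of two such factors is a zero-padded $3\times3$ convolution. Apply these $L$ convolutions to each channel separately, with biases so large that all ReLUs act as the identity. In layer $L+1$ use the kernel $(3I-X_1)\otimes(3I-X_2)$. At each corner of $\Lambda$, the argument of $\sigma$ is then $\sum_pf(p)$ plus a constant vector.

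We have $(3I-X)\one=\one+e_1+e_\ell$. Thus the last kernel maps the constant image $1$ to an integer array that attains its maximum $a$ exactly at the corners. Add $M'$ to the biases of layer $L$, and give layer $L+1$ the bias $-M'(a-\frac12)$. For large $M'$, its output vanishes off the corners. At each corner it equals $\sum_pf(p)$ plus a constant vector, and all its entries are at least $2$.

For the remaining layers, consider first the identity kernel with bias $-1/m$. All arguments of $\sigma$ are then strictly positive at the corners and strictly negative elsewhere. By compactness of the set of inputs, these signs persist on a small box around this parameter. On that box the output is an affine function of $\sum_pf(p)$. Hence \eqref{eq:carrier} holds with $\Gamma$ close to a positive multiple of $I$. Lemma \ref{lem:carrier} gives the theorem.
\end{proof}

\subsection{No Skip Connection Case with spare filters}

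In this subsection $O(\cdot)$ hides only absolute constants, and we may assume $m\geq1$.

A free layer spreads the content of a pixel by one step. This is harmless as long as nothing is lost in the padding. We will add up the pixels near the boundary in pairs, and let the rest of the image spread into the margin so cleared. Meanwhile more pixels learn their coordinates, so that a wider margin can be cleared the next time.

\subsubsection*{Tuned layers}

A channel can store a bounded real register at each pixel, after a constant is added to make it nonnegative. Using only the central weights $w_{(0,0)}$, each of the following operations takes $O(1)$ tuned layers and $O(1)$ auxiliary channels.
\begin{enumerate}
\item[(T1)] Form an affine combination of registers, or the maximum or minimum of two registers.
\item[(T2)] Compare a register $\xi$ with an integer $k$, by
\[
[\xi\ge k]:=\sigma\bigl(2(\xi-k)+\tfrac32\bigr)-\sigma\bigl(2(\xi-k)+\tfrac12\bigr).
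\]
If $\xi$ is within $1/4$ of an integer, this is exactly the bit telling whether that integer is at least $k$.
\item[(T3)] Multiply a register $y\in[-M,M]$ by a bit $z$, using $zy=\sigma(y+2Mz-M)-Mz$.
\end{enumerate}
These include the Boolean operations. Repeated comparison and subtraction read the digits of a $k$-bit integer, most significant first. So its parity and its bit reversal are computed exactly with $O(k)$ layers and $O(1)$ channels, even if the input has an error of at most $1/4$.

We keep a \emph{data} vector $v(p)\in\RR^H$ and $O(1)$ further registers. Let $\nu=1$ if $2H+c_0$ channels are available, and $\nu=H$ if only $H+c_0$ are. The following operation takes $O(\nu)$ tuned layers.
\begin{enumerate}
\item[(T4)] At the pixels marked by a given bit, replace $v$ by $\Gamma^{-1}(v-\Gamma'y)+\one$. Here $y$ is a vector of $O(1)$ registers, and $\Gamma$ is close to a positive multiple of $I$.
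\end{enumerate}
With $H+O(1)$ auxiliary channels, apply (T3) to the $H$ increments in parallel. With $O(1)$ auxiliary channels, overwrite the coordinates one at a time. This is possible because the leading principal minors of $\Gamma^{-1}$ are nonzero, so the old $v$ remains an affine function of the current registers. In both cases the weights are continuous in $(\Gamma,\Gamma')$.

\subsubsection*{Free layers}

A \emph{move of length $T$} consists of a set $A_0\subset\Lambda$ of \emph{occupied} pixels and a nonempty set $V(p)\subset\Sigma$ of \emph{velocities} for each $p\in A_0$, such that
\[
A_j:=\{p+js:\ p\in A_0,\ s\in V(p)\}\subset\Lambda\qquad(0\le j\le T).
\]
The \emph{type} of $p\in A_0$ is the nonempty set
\[
\tau(p)=\{(s_1,\dots,s_T)\in\Sigma^T:\ p+s_1+\dots+s_j\in A_j\text{ for }1\le j\le T\}.
\]
A move acts on $H+45$ channels. For each $s\in\Sigma$ there is a \emph{flag} $z_s(p)$, equal to $1$ if $p\in A_0$ and $s\in V(p)$, and to $0$ otherwise. For each $s$ there is also a \emph{message} $y_s(p)\in[0,\beta]^4$, which vanishes where $z_s$ does. The data $v(p)\in[0,\beta]^H$ vanish off $A_0$. Write $y=(y_s)_{s\in\Sigma}$.

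\begin{lemma}\label{lem:move}
Fix a move and $\alpha,\beta>0$. There is a box of parameters for $T$ layers of width $H+45$, and there are matrices $\Gamma_\tau,\Gamma'_\tau$ continuous on this box, with $\Gamma_\tau$ as close to $|\tau|I$ as desired, such that the following holds. Replace the data at each $p\in A_0$ by
\begin{align}\label{eq:comp}
\Gamma_{\tau(p)}^{-1}\bigl(v(p)-\Gamma'_{\tau(p)}y(p)\bigr)+\one ,
\end{align}
and then apply the $T$ layers.
\begin{enumerate}
\item[(i)] The output flag and message of velocity $s$ at $q$ differ from $z_s(q-Ts)$ and $y_s(q-Ts)$ by at most $\alpha$ in each entry.
\item[(ii)] The output data vanish off $A_T$. Their sum is exactly $\sum_pv(p)$ plus a continuous function of the parameters.
\end{enumerate}
\end{lemma}

\begin{proof}
We first define the center of the box, allowing input data in $[0,\beta+2]^H$. Put
\[
g_j(q)=\sum_{s\in\Sigma}z_s^{(j-1)}(q-s)-\tfrac12,\qquad \eta_j=100^j\eta,
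\]
where $\eta>0$ satisfies $10\eta_T\le\min(1/36,\alpha/2)$. Layer $j$ computes, entry by entry,
\begin{align*}
z_s^{(j)}(q)&=\sigma\bigl(z_s^{(j-1)}(q-s)+\eta_jg_j(q)\bigr),\\
y_s^{(j)}(q)&=\sigma\bigl(y_s^{(j-1)}(q-s)+\eta_jg_j(q)\bigr),\\
v^{(j)}(q)&=\sigma\Bigl(\sum_{s\in\Sigma}v^{(j-1)}(q-s)+M_jg_j(q)\Bigr).
\end{align*}
Here $M_j$ exceeds $36$ times the largest possible entry of $v^{(j-1)}$.

We claim that $z_s^{(j)}(q)$ and $y_s^{(j)}(q)$ are within $10\eta_j$ of their input values at $q-js$. We also claim that every argument of $\sigma$ in layer $j$ is positive on $A_j$ and negative off $A_j$.

The first claim is trivial for $j=0$. Assume it for $j-1$. Then $|g_j|\le9$, with $g_j\ge1/4$ on $A_j$ and $g_j\le-1/4$ off $A_j$. The new error is at most $\eta_j/10+9\eta_j\le10\eta_j$. On $A_j$ all arguments are positive, because the registers are nonnegative. Off $A_j$ the flag and message of velocity $s$ have input value zero at $q-js$, so their arguments are at most $\eta_j/10-\eta_j/4<0$. The data arguments are negative there by the choice of $M_j$. This proves both claims.

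By compactness of the set of inputs, (i) and these strict signs persist on a small box. On that box, the vector $h^{(j)}$ of all channels satisfies
\[
h^{(j)}(q)=1_{A_j}(q)\Bigl(\sum_sw_s^{(j)}h^{(j-1)}(q-s)+b^{(j)}\Bigr).
\]
Expanding this recursion gives
\[
\sum_qh^{(T)}(q)=\sum_{p\in A_0}\Bigl(\sum_{(s_1,\dots,s_T)\in\tau(p)}w^{(T)}_{s_T}\cdots w^{(1)}_{s_1}\Bigr)h^{(0)}(p)+c,
\]
where $c$ depends only on the parameters. The matrix in parentheses depends on $p$ only through $\tau=\tau(p)$. Let $\Gamma_\tau$ be its block from data to data, and $\Gamma'_\tau$ its block from messages to data. At the center, $\Gamma_\tau=|\tau|I$ and $\Gamma'_\tau=0$. After the box is shrunk, \eqref{eq:comp} therefore lies in $[0,\beta+2]^H$. The input flags are fixed, so they contribute only a constant. Substituting \eqref{eq:comp} proves (ii).
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:2}}

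We alternate tuned layers with moves. Before a move, tuned layers compute the flags and messages and perform \eqref{eq:comp}. This takes $O(\nu)$ layers if the occupied pixels fall into $O(1)$ classes of constant type and constant velocities, each recognizable by $O(1)$ operations (T1)--(T3). We check this for every move below.

All our moves are products of one-dimensional moves. The occupied set is $A^1\times A^2$, and $V(p)=V^1(p_1)\times V^2(p_2)$. Types are then products too, so it suffices to classify the coordinates on each axis. The \emph{depth} of a coordinate on axis $i$ is $\delta(p_i)=\min(p_i-1,L_i-p_i)$.

\medskip
\noindent\emph{Step 1: registers.}
Between moves, each pixel holds its data, a bit telling whether it is occupied, two \emph{addresses} $\xi_1,\xi_2$, and two \emph{codes} $\zeta_1,\zeta_2$. For an integer $t$ that increases during the construction, we maintain at every occupied pixel
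\begin{align}\label{eq:inv}
\xi_i(p)\in\{0,p_i\},\qquad \xi_i(p)=p_i\ \text{ if }\ \delta(p_i)<t .
\end{align}
The address $0$ means that the coordinate is unknown.

Initially all pixels are occupied, $v=f$, the codes are zero, and $t=4$. Shifting the constant channel $1$ by $r$ steps gives the indicator of $p_i>r$ or of $p_i\le L_i-r$. So $O(1)$ tuned layers establish \eqref{eq:inv}.

In each move the message is $y_s=z_s\cdot(\xi_1,\xi_2,\zeta_1,\zeta_2)$. After a move of length $T$, let $z^s,\xi_i^s,\zeta_i^s$ be the values received with velocity $s$. The new occupancy bit is $\max_s[z^s\ge1]$, and we set
\begin{align}\label{eq:update}
\xi_i=\max_s\,[\xi_i^s\ge1]\,(\xi_i^s+Ts_i),\qquad \zeta_i=\max_{s:\,s_i=0}\zeta_i^s .
\end{align}
Thus a pixel learns its coordinate if any of its senders knew its own, and otherwise has address $0$.

These statements describe the ideal integer values, which correspond to $\alpha=0$ and do not depend on $f$ or on the free parameters. We apply Lemma \ref{lem:move} with $\alpha=1/(4m)$. Each move adds at most $\alpha$ to the error, and \eqref{eq:update} does not amplify it. There are at most $m$ moves. Every comparison below is therefore made on a value with error at most $1/4$, and all bits are exact.

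\medskip
\noindent\emph{Step 2: freezing short axes.}
The construction proceeds in stages. At the start of a stage each axis is either \emph{open}, meaning that all coordinates are occupied, or \emph{frozen}, meaning that exactly the odd coordinates are occupied and $L_i\le2t$. A frozen axis always receives velocity $0$. Its occupied coordinates are not adjacent, so they all have the type $\{(0,\dots,0)\}$. Its addresses remain known.

A stage begins by freezing, one at a time, the open axes with $L_i\le2t$. All addresses on such an axis are known, so their parities can be computed in $O(\log(2+L_i))$ layers. Make a move of length one, with velocity $-1$ for even coordinates, $0$ for odd coordinates, and $0$ on the other axis. The type is determined by this parity and by which coordinates of the pixel are endpoints. These are known, and \eqref{eq:inv} is preserved with the same $t$.

If both axes are now frozen, one last move with velocity $(0,0)$ fills all remaining layers. It has a single type. Otherwise we continue with Step 3.

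\medskip
\noindent\emph{Step 3: clearing a margin.}
Let $R=2^k$ satisfy $t/4<R\le t/2$. This value is fixed for the stage. Note that $R\ge2$, and that $L_i>4R$ on every open axis. On each open axis, use $O(k)$ layers to store in $\zeta_i$ the $k$-bit reversal of $\delta(p_i)$ when $\delta(p_i)<R$, and $0$ otherwise.

We now make $k$ moves, of lengths $T=2^r$ for $r=0,\dots,k-1$. Before move $r$, the occupied coordinates on an open axis will be
\begin{align}\label{eq:state}
\text{the \emph{core} }\{\delta\ge R-T\}\quad\text{and the \emph{particles} }\{\delta=0,T,2T,\dots,R-2T\}.
\end{align}
Moreover, each particle will hold the bit reversal of its depth as its code. Both statements are true for $r=0$.

Give the core all three velocities $-1,0,1$. A particle with $\delta/T$ odd moves toward the nearer endpoint, and a particle with $\delta/T$ even has velocity $0$. The core is recognized by having an unknown address or depth at least $R-T$. For a particle, the parity of $\delta/T$ is the single comparison $[\zeta_i\ge2^{k-1-r}]$, because the lowest $r$ digits of $\delta$ vanish.

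The core is an interval of length at least $T$, so after $j\le T$ steps it covers exactly $\{\delta\ge R-T-j\}$. It stays inside the axis, since $R\ge2T$. After $T$ steps each moving particle has joined a resting one. This gives \eqref{eq:state} with $2T$ in place of $T$. Every particle of the next move was at rest in this one, so \eqref{eq:update} preserves its code. After move $k-1$ the core is the whole axis, which is therefore open again.

Next we classify the types. Every path from the core stays in the expanding core, so all core coordinates have the type $\{-1,0,1\}^T$. Among the depths $0\le\delta<R-2T$, those occupied at step $j$ are exactly
\[
\delta\equiv0\quad\text{or}\quad\delta\equiv T-j\pmod{2T}.
\]
A path from a particle with $T\le\delta<R-3T$ stays in this range of depths. Its type is therefore determined by the nearer endpoint and the parity of $\delta/T$. Any other particle has depth $0$, $R-3T$ or $R-2T$, and we put it in a class of its own. There are at most $11$ classes on each axis, each recognized by $O(1)$ comparisons.

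Finally, after the move \eqref{eq:inv} holds with $t+T$ in place of $t$. Let $q$ be occupied after the move, with $\delta(q_i)<t+T$ on an open axis. If $\delta(q_i)<R$, all its senders had depth less than $R+T\le t$ on that axis, and so knew their addresses. If $\delta(q_i)\ge R$, consider the coordinate $T$ steps from $q_i$ toward the nearer endpoint. It was in the core and had depth less than $t$. By the product structure, some pixel with that coordinate sent a message to $q$. In both cases $q$ learns $q_i$. We replace $t$ by $t+T$.

\medskip
\noindent\emph{Step 4: counting.}
Keep the first $m-1$ layers of this schedule. If the cut falls inside a move, shorten that move. The same classes still determine its types. Replace any tuned layers after the last retained move by layers that only copy $v$. Let layer $m$ also copy $v$, with $H$ output channels.

Choose the boxes of Lemma \ref{lem:move} in the order of the moves, each time taking $\beta$ to bound all values produced by the earlier layers. By part (ii) of that lemma, the result is a carrier with $\Gamma=I$. It uses at most $2H+c_0$ or $H+c_0$ channels in the two cases, for an absolute constant $c_0$.

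Put $N_+=2+\min(m,L)$. Step 3 increases $t$ by $R-1>t/8$. The number $t-4$ never exceeds the number of free layers already used, and Step 3 begins only if $t<L/2$. Hence there are $O(\log N_+)$ stages, and in each of them Step 3 uses $O(\nu\log N_+)$ tuned layers. Each axis is frozen at most once, and then $L_i\le\min(L,2m+8)$. So freezing takes $O(\nu+\log N_+)$ tuned layers in total.

There are thus $O(\nu\log^2N_+)$ tuned layers, each with $O(H^2)$ parameters. Lemma \ref{lem:carrier} proves Theorem \ref{thm:2}. \qed

\subsection{Lower bound without Skip Connection}

We may assume $J\ge1$. Let $\Theta$ be the cube in Lemma \ref{lem:low}.

A \emph{pattern} specifies which ReLUs of the model have positive argument. In convolutional layer $j$, record it by diagonal $0$--$1$ matrices $M_j(p)$, and put $M_0(p)=I$ on $\Lambda$. Call the pattern \emph{homogeneous} if, for each $j$, $M_j(p)$ is a constant matrix $\bar M_j$ on $\Lambda_j$. Let $I_j$ be the set of channels selected by $\bar M_j$.

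Fix a pattern, and replace each ReLU by multiplication with its prescribed $0$ or $1$. Then $\psi_1-\psi_2$ becomes affine in $x$, for every $\theta$. Let the row vector $u_j(p)$ be its derivative with respect to the argument of $\sigma$ at pixel $p$ of layer $j$, and let $u_0$ be its gradient in $x$. Then
\begin{align}\label{eq:back}
u_{j-1}(p)=\sum_su_j(p+s)\,w_s^{(j)}M_{j-1}(p).
\end{align}
In particular, $u_j$ is bounded on $\Theta$ and depends only on the layers after $j$.

Number the input channels so that the channel in (B2) is the first. For a finitely supported array $g$ of column vectors, write $(u\star g)(p)=\sum_eu(p+e)g(e)$. Let $g_0$ be the first unit vector, placed at $e=0$. For a homogeneous pattern put
\[
g_j(e)=\bar M_j\sum_sw_s^{(j)}g_{j-1}(e-s).
\]
This array is supported on $|e|\le j$ and on the channels $I_j$. Induction with \eqref{eq:back} gives
\begin{align}\label{eq:split}
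u_0(p)_1=(u_j\star g_j)(p)\qquad(p\in\Lambda_{2j}).
\end{align}

The true network has a homogeneous pattern at the constant image $x^0$. Because of average pooling, its own array $u_{D^*}$ is constant on $\Lambda_{D^*}$. By \eqref{eq:split}, the derivative in (B2) has one value $\gamma\ne0$ on all of $\Lambda_{2D^*}$.

\begin{lemma}\label{lem:ramsey}
If $\theta\in\Theta$ and $\Delta(\theta)\le\epsilon$, then for some homogeneous pattern
\begin{align}\label{eq:V}
|u_0(p)_1-\gamma|\le C\epsilon\qquad\text{for all }p\in\Lambda_{2D^*}.
\end{align}
\end{lemma}

\begin{proof}
Choose a small cube $U\subset\RR^{H_0}$ around the pixel value of $x^0$. On $U^\Lambda$ the true logits are affine and $Q$ dominates a multiple of Lebesgue measure. For $p\in\Lambda_j$, the matrix $M_j(p)$ is a function of the input on the window $\{p+e:|e|\le j\}$, and this function does not depend on $p$.

Take independent uniform points $Z_1,\dots,Z_{n_0}$ of $U$. For each $j\le D$ with $\Lambda_j\neq\emptyset$, color the subsets of $\{1,\dots,n_0\}$ of size $(2j+1)^2$ as follows. Write the corresponding points into a window in lexicographic order, and take the resulting $M_j$ as the color. There are at most $2^{H_j}$ colors.

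By repeated use of Ramsey's theorem, there is $n_0$, depending only on the architecture, for which some subset of size $|\Lambda|$ is always monochromatic for all these colorings. Write its points into $\Lambda$ in lexicographic order. Every window is then filled in increasing order, so the pattern of this image is homogeneous. Each of the $\binom{n_0}{|\Lambda|}$ candidate images is uniform on $U^\Lambda$. By the union bound, a uniform image has a homogeneous pattern with probability at least $\binom{n_0}{|\Lambda|}^{-1}$.

There are finitely many patterns. So one homogeneous pattern occurs on a subset of $U^\Lambda$ of volume at least $c$, independently of $\theta$. On this subset the error in the logit difference equals an affine function $A$. If $\nabla A\neq0$, the slab $\{|A|\le c'\|\nabla A\|\}$ has volume at most $c/2$ in $U^\Lambda$, for a small constant $c'$. Hence $\|\nabla A\|\le C\Delta(\theta)$, which gives \eqref{eq:V}.
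\end{proof}

From now on fix a homogeneous pattern, and let $V_\epsilon\subset\Theta$ be the set where \eqref{eq:V} holds. Let $\Pr$ be the uniform probability on $\Theta$, under which all coordinates are independent. We take $\epsilon$ small.

Let $D^*\le j\le N$. By \eqref{eq:split}, on $V_\epsilon$ we have $|u_j\star g_j|\ge|\gamma|/2$ throughout $\Lambda_{2j}$. Apply this at $p=(2j+1,2j+1)$. Since $u_j$ and $g_j$ are bounded, on $V_\epsilon$ we have $\|g_j\|\ge c$, and the following event holds:
\[
\mathcal G_j:\qquad |u_j(q)_h|\ge c\quad\text{for some }h\in I_j\text{ and }q\in[j+1,3j+1]^2 .
\]
We may therefore assume that $\rho_j:=\min(|I_j|,R)\ge1$ for these $j$.

Call $[a,b]\subset[D^*,N]$ a \emph{good interval} if $a$ is an integer, $b=40Ra$, and $\rho_j\ge\rho_a$ for all $a\le j\le b$. For such an interval, let $h_1,\dots,h_\rho$ be the first $\rho=\rho_a$ channels of $I_a$. Let $\mathcal E_a$ be the event that some array $g$ with $\|g\|=1$, supported on $|e|\le2a$ and on these channels, satisfies
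\[
|(u_a\star g)(p)|\le\sqrt\epsilon\qquad\text{for all }p\in\Lambda_{3a}.
\]
This event depends only on the layers after $a$.

\begin{lemma}\label{lem:block}
For a good interval $[a,b]$, uniformly in the parameters of the layers after $b$,
\[
\Pr(\mathcal E_a\cap\mathcal G_b\mid\text{layers after }b)\le C\epsilon^{1/(8R)} .
\]
\end{lemma}

\begin{proof}
Fix $u_b$ satisfying $\mathcal G_b$, and put $a'=10Ra=b/4$. Define a matrix $\mathcal H$ by
\[
\mathcal H_{p,(e,i)}=u_a(p+e)_{h_i},\qquad p\in\Lambda_{2a'},\quad |e|\le4a,\quad 1\le i\le\rho .
\]
By \eqref{eq:back}, each entry is affine in each single weight of layers $a+1,\dots,b$. Thus $\Phi=\det(\mathcal H^\top\mathcal H)$ is a polynomial in these weights, of degree at most $k=2R(8a+1)^2$ in each.

\emph{The polynomial $\Phi$ is not zero.} We exhibit weights in $\{0,1\}$ for which $\mathcal H$ has independent columns. A \emph{route} consists of one channel of $I_j$ in each of several consecutive layers, and a step $s\in\Sigma$ between successive layers. We set the corresponding entries of $w_s^{(j)}$ to $1$ along the routes described below, and all other weights of layers $a+1,\dots,b$ to $0$.

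Let $h,q$ be as in $\mathcal G_b$. Take one route from a channel $h'\in I_{a'}$ to the channel $h$ of layer $b$, with all $3a'$ steps equal to $(-1,-1)$. Put $F(p)=u_{a'}(p)_{h'}$. The route starting at $p$ ends at $p-(3a',3a')$, so zero padding gives
\begin{align}\label{eq:quad}
F(p)=0\qquad\text{unless }p_1>3a'\text{ and }p_2>3a'.
\end{align}
The route starting at $q+(3a',3a')$ stays in $(b,4b]^2\subset\Lambda_b$, where all its channels are active. Hence $F(q+(3a',3a'))=u_b(q)_h\ne0$.

Next take $\rho$ routes from $h_1,\dots,h_\rho$ to $h'$, using distinct channels before layer $a'$. This is possible because the interval is good. Route $i$ makes $9a(i-1)\le a'-a$ steps equal to $(1,0)$, and its other steps are zero. Starting from $p+e$, with $p\in\Lambda_{2a'}$ and $|e|\le4a$, it stays in $\Lambda_{a'}$. Therefore
\[
\mathcal H_{p,(e,i)}=F\bigl(p+e+(9a(i-1),0)\bigr).
\]
The columns are thus translates of $F$ by distinct vectors of norm at most $a'$.

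Order $\ZZ^2$ by $p_1+p_2$, breaking ties by $p_1$. This total order is invariant under translation. Let $p^0$ be the least point with $F(p^0)\ne0$. Then $p^0_1+p^0_2\le8b$, so \eqref{eq:quad} gives $3a'<p^0_i<8b-3a'$. Given a nontrivial linear combination of the columns, let $e^+$ be the greatest translation vector with a nonzero coefficient. Since $L_i\ge8b$, the point $p^0-e^+$ lies in $\Lambda_{2a'}$. In that row exactly one term of the combination is nonzero. So the columns are independent.

The coefficients of $\Phi$ are continuous in $u_b$. The arrays $u_b$ that obey a fixed bound and satisfy $\mathcal G_b$ form a compact set. Hence $\Phi$ always has a coefficient of modulus at least some $c>0$.

\emph{On $\mathcal E_a$, the value of $\Phi$ is small.} Let $g$ be as in $\mathcal E_a$. Its $n_a=(4a+1)^2$ translates by vectors of norm at most $2a$ are supported on $|e|\le4a$. The matrix $\mathcal H$ maps each of them to a vector of norm at most $C\sqrt\epsilon$, because $2a'-2a\ge3a$. Distinct translates of a nonzero finitely supported array are linearly independent. By compactness of the unit sphere, the least eigenvalue of their Gram matrix is at least $c$. So $\mathcal H$ has $n_a$ singular values that are at most $C\sqrt\epsilon$. The others are bounded, and thus $\Phi\le C\epsilon^{n_a}$.

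Since $2(4a+1)>8a+1$, the number $\kappa=1/(8Rn_a)$ is less than $1/k$. Lemma \ref{lem:ball} gives the result.
\end{proof}

\begin{lemma}\label{lem:wide}
Let $[a,b]$ be a good interval. If $|I_a|\le R$, then $V_\epsilon\subset\mathcal E_a$. Otherwise $\Pr(V_\epsilon\setminus\mathcal E_a)\le C\epsilon^{R/2}$.
\end{lemma}

\begin{proof}
Suppose that $|I_a|\le R$, so that $I_a=\{h_1,\dots,h_\rho\}$. Put $g(e)=g_a(e)-g_a(e-(1,0))$. The linear map $g_a\mapsto g$ is injective, so $\|g\|\ge c$ on $V_\epsilon$. By \eqref{eq:split} and \eqref{eq:V}, $|u_a\star g|\le C\epsilon$ on $\Lambda_{3a}$. For small $\epsilon$, the array $g/\|g\|$ shows that $\mathcal E_a$ holds.

Suppose that $|I_a|>R$. On $V_\epsilon$ we have $\|g_a\|\ge c$, and hence $\|g_{a-1}(\cdot)_h\|\ge c'$ for some channel $h$. It suffices to treat each $h$ separately. Fix all parameters except
\[
\omega_i=(w^{(a)}_{(0,0)})_{h_i,h},\qquad 1\le i\le R.
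\]
The arrays $g_{a-1}$ and $u_a$, and the event $\mathcal E_a$, do not depend on $\omega$. Suppose that $\omega$ and $\omega'$ both give points of $V_\epsilon\setminus\mathcal E_a$. The difference $g$ of the two arrays $g_a$ has entries $g(e)_{h_i}=(\omega_i-\omega_i')g_{a-1}(e)_h$ and vanishes in the other channels. It satisfies $|u_a\star g|\le C\epsilon$ on $\Lambda_{2a}$. Since $\mathcal E_a$ fails,
\[
c'\|\omega-\omega'\|\le\|g\|\le C\sqrt\epsilon .
\]
The admissible $\omega$ therefore have volume at most $C\epsilon^{R/2}$. Integrate over the other parameters.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
For $1\le i\le J$, the range
\[
\bigl[D^*(40R)^{R(i-1)},\ D^*(40R)^{Ri}\bigr]\subset[D^*,N]
\]
contains a good interval. To find one, start with $a$ at the left endpoint. Whenever some $j\in[a,40Ra]$ has $\rho_j<\rho_a$, replace $a$ by $j$. Since $1\le\rho_j\le R$, this happens at most $R-1$ times, so $40Ra$ stays in the range.

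We obtain good intervals $[a_i,b_i]$ with $b_i\le a_{i+1}$. They depend only on the pattern. For $i'>i$, the event $\mathcal E_{a_{i'}}\cap\mathcal G_{b_{i'}}$ depends only on the layers after $b_i$. Applying Lemma \ref{lem:block} successively for $i=1,\dots,J$ gives
\[
\Pr\Bigl(\bigcap_{i=1}^J(\mathcal E_{a_i}\cap\mathcal G_{b_i})\Bigr)\le C\epsilon^{J/(8R)}.
\]
Every $\mathcal G_{b_i}$ holds on $V_\epsilon$. By Lemma \ref{lem:wide},
\[
\Pr(V_\epsilon)\le C\epsilon^{J/(8R)}+C\epsilon^{R/2},
\]
and the last term is absent if all convolutional widths are at most $R$. Sum over the finitely many homogeneous patterns. Lemmas \ref{lem:ramsey} and \ref{lem:low} then give both assertions.
\end{proof}

\subsection{Skip Connection Case}

\begin{proof}[Proof of Corollary \ref{cor:skip}]
(a) In each redundant block, treat all units of the inner layers as unused, as in the proof of Lemma \ref{lem:carrier}. The convolution in the last layer of the block then receives zero, so its weights may range over $[-1,1]$. Let the biases of its $H$ used channels range over $[0,1]$. The block adds this bias to its nonnegative input. Thus \eqref{eq:carrier} holds with $\Gamma=I$ and with no tuned parameter. The proof of Lemma \ref{lem:carrier} gives $\lambda=d^*/2$.

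(b) If $K_s=1$, a layer with skip connection is the layer \eqref{eq:conv} with $w^{(j)}_{(0,0)}+I$ in place of $w^{(j)}_{(0,0)}$. Both networks therefore become networks without skip connection after a translation of their parameters. This preserves all the assumptions, after $B$ is increased by one in (A3).
\end{proof}

\end{document}
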